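# Tight Measurement Bounds for Optimizing Fourier-Sparse Performance Functions on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

***Abstract*—Performance models of configurable software are often built in order to pick a good variant. We ask how many measurements the choice itself requires. Suppose that the performance function has n Boolean features, values in [−1,1], and at most t nonzero Fourier coefficients at unknown positions, and that any configuration may be measured. We prove that Θ(t·min{t, n+1−log₂t}) exact measurements are necessary and sufficient to find a best configuration. For n ≥ t this is Θ(t²), whatever the number of features, and the lower bound persists for any additive error below 1/6. Under Gaussian noise of standard deviation σ, coming within ε of the best takes Θ(σ²t³/ε²) measurements, for n ≥ t and ε ≤ min{σ, 1/1200}. The bounds count measurements, not computation. Our algorithms are non-adaptive, and the lower bounds hold for all adaptive randomized algorithms.**

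## I. Introduction

A software system with $n$ optional features has a *performance function* $f:\{0,1\}^n\to\mathbb R$, and evaluating it once means building and running a variant. Zhang, Guo, Blais and Czarnecki [18] proposed to model such functions as close to *Fourier sparse*. Their algorithm predicts performance from a number of measurements that is polynomial in the sparsity $t$ and linear in $n$.

Their motivation is to help a user select a configuration, and they treat prediction as a prerequisite for selection. Prediction does need $\Omega(n)$ measurements, even for $t=1$: there are $2^n$ orthogonal characters, and measuring a character returns one bit. But the user only wants one good configuration. This suggests the question:

*Is choosing the best variant of a Fourier-sparse system cheaper than learning its performance, and by how much?*

The best general bound that we know of comes from recovering $f$ first, with $O(tn)$ exact measurements [1]. We show that $n$ can be replaced by $t$ and that no further saving is possible.

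The lower bound is the main difficulty. The upper bound reduces the problem to about $t$ features, so the answer has about $t$ bits, and counting answers cannot show that $t^2$ measurements are needed. We instead build systems with up to $\Omega(t)$ candidate variants, each expensive to assess. We then prove that measurements which mix several candidates give no shortcut.

For $t$-sparse functions with values in $[-1,1]$ on an unconstrained configuration space, this paper contributes:

- The number of exact measurements needed to optimize, up to a constant factor, for all $n$ and $t$.
- The number of noisy measurements, up to a constant factor, for $n\ge t$ and small target error.
- Proofs that a bound polynomial in $t$ alone is impossible with independent uniform samples, and also when features may require one another.

Section II states the results. Sections III and IV prove the upper and lower bounds. Section V examines the assumptions, and Section VI reviews earlier work.

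## II. Problem Formalization

### A. Fourier Sparsity

We identify configurations with vectors in $\mathbb F_2^n$. Every performance function has a unique expansion

$$f(x)=\sum_{z\in\mathbb F_2^n}\hat f(z)\chi_z(x),\qquad \chi_z(x)=(-1)^{z\cdot x}.$$

It is *$t$-sparse* if at most $t$ coefficients are nonzero. The characters may involve any number of features. Norms refer to the uniform distribution, so Parseval's identity and Cauchy–Schwarz give

$$\|f\|_\infty\le\sqrt t\,\|f\|_2\quad\text{for $t$-sparse } f.\tag{1}$$

We write $e_i$ for unit vectors, $|x|$ for Hamming weight and $\log$ for the binary logarithm. Relative entropy (KL) and mutual information $I$ are in nats.

### B. The Optimization Problem

As in [18], performance is normalized to $[-1,1]$. We take larger values to be better and call $x$ *$\varepsilon$-optimal* if $f(x)\ge\max f-\varepsilon$.

An algorithm knows the numerical parameters, including $t$, and measures configurations of its choice. An *exact* measurement returns $f(x)$. A *noisy* one adds a fresh $N(0,\sigma^2)$ variable. For every $t$-sparse $f$, the algorithm must output an $\varepsilon$-optimal configuration with probability at least $2/3$. Its cost is its worst-case number of measurements.

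**Theorem II.1.** *Let $n\ge1$, $1\le t\le2^n$ and $0\le\varepsilon<1/6$. With exact measurements, the optimal cost is*

$$\Theta\big(t\cdot\min\{t,\;n+1-\log t\}\big).$$

**Theorem II.2.** *Let $n\ge t\ge1$ and $0<\varepsilon\le\min\{\sigma,1/1200\}$. With noisy measurements, the optimal cost is*

$$\Theta\big(\sigma^2t^3/\varepsilon^2\big).$$

All implied constants are absolute.

## III. The Slicing Algorithm

### A. Overview

The algorithm restricts $f$ to a random linear slice of the configuration space, learns the restriction, and maximizes it. All measured configurations can be chosen in advance. The ingredients are known techniques, credited in Section VI, and we prove the versions that we need.

**Algorithm 1** Optimization on a Random Slice

1. If $n\le t+4$, set $s:=n$ and let $R$ be the identity matrix.
2. Otherwise set $s:=t+4$ and draw $R\in\mathbb F_2^{n\times s}$ uniformly.
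3. Learn an estimate $h$ of $g(y):=f(Ry)$, by Lemma III.2 or Lemma III.3.
4. Compute a maximizer $y^*$ of $h$ and **return** $Ry^*$.

### B. A Slice Contains an Optimum

**Lemma III.1.** *The function $g$ is $t$-sparse. With probability at least $15/16$, it takes every value that $f$ takes.*

*Proof.* Sparsity follows from $\chi_z(Ry)=\chi_{R^\top z}(y)$. Let $z_1,\dots,z_k$ be a basis of the span of the Fourier support of $f$. Then $k\le t$, and $f(x)$ is determined by the bits $z_j\cdot x$.

For uniform $R$, the matrix with rows $z_j^\top R$ is uniform. It has rank $k$ except with probability at most $2^{k-s}\le1/16$. When its rank is $k$, every pattern of the $k$ bits occurs on the slice. ∎

### C. Exact Measurements

**Lemma III.2.** *Let $t\le2^s$. A $t$-sparse function $g$ on $\mathbb F_2^s$ can be recovered with probability at least $3/4$ from $O(t(s+1-\log t))$ non-adaptive exact measurements.*

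*Proof.* Put $t_j=t/2^j$ and $b_j=\lceil\log(48t(2/3)^j)\rceil$. If $b_0\ge s$, measure all $2^s=O(t)$ points. Otherwise start with $h=0$ and run one round for each $j\ge0$ with $t_j\ge1$. The aim is that the residual $\varphi=g-h$ has at most $t_j$ nonzero coefficients before round $j$.

In round $j$, choose a uniformly random subspace $U$ of dimension $b_j$, and a basis $v_1,\dots,v_{s-b_j}$ of a complement. Measure $g$ on $U$ and on each $U+v_i$. For each coset $K$ of $U^\perp$, the Fourier transform on $U$ gives the numbers

$$\sum_{z\in K}\hat\varphi(z)\chi_z(v),\qquad v\in\{0,v_1,\dots,v_{s-b_j}\}.$$

Suppose the first number is $c\ne0$ and all the others are $\pm c$. Then $K$ and the signs determine a unique $z$, and we add $c\chi_z$ to $h$.

A coefficient that is alone in its coset is removed, and an empty coset stays empty. A coset with $k\ge2$ coefficients is left with at most $k+1\le3\binom k2$. Two distinct vectors share a coset with probability at most $2^{-b_j}$, so the expected new sparsity is at most $\frac32t_j^22^{-b_j}$.

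By Markov's inequality, the new sparsity exceeds $t_j/2$ with probability at most $\frac1{16}(3/4)^j$. These probabilities sum to at most $1/4$. If no round fails, the final residual is zero. The cost is

$$\sum_j2^{b_j}(s-b_j+1)\le\sum_j96t(2/3)^j(s+1-\log t+j)=O\big(t(s+1-\log t)\big).\qquad∎$$

Together with Lemma III.1, this proves the upper bound of Theorem II.1 with success probability at least $11/16$.

### D. Noisy Measurements

**Lemma III.3.** *Let $g$ be $t$-sparse on $\mathbb F_2^s$ and let $\varepsilon\le\sigma$. Take noisy measurements at $m\ge C\sigma^2t^2s/\varepsilon^2$ independent uniform points, where $C$ is a large absolute constant. With probability at least $3/4$, a $t$-sparse least-squares fit $h$ satisfies $\|h-g\|_\infty\le\varepsilon/2$.*

*Proof.* By Hoeffding's inequality, every nonconstant character has empirical mean at most $1/(4t)$ in absolute value, except with probability $2^{s+1}e^{-m/(32t^2)}\le1/8$. On this event, the empirical Gram matrix of any set of at most $2t$ characters has least eigenvalue at least $1/2$.

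Let $\varphi=h-g$, let $\Phi\in\mathbb R^m$ list its values on the sample, and let $\xi$ be the noise vector. The Gram bound gives $\|\Phi\|^2\ge m\|\varphi\|_2^2/2$. Optimality of $h$ gives $\|\Phi\|^2\le2\langle\xi,\Phi\rangle$.

Given the sample points, $\Phi$ lies in one of at most $2^{ts}$ fixed subspaces of dimension at most $2t$. The projection of $\xi$ on any one of them has norm above $\sigma(\sqrt{2t}+a)$ with probability at most $e^{-a^2/2}$. A union bound gives $\|\Phi\|=O(\sigma\sqrt{ts})$ with probability at least $7/8$. By (1),

$$\|\varphi\|_\infty^2\le2t\|\varphi\|_2^2\le4t\|\Phi\|^2/m=O(\sigma^2t^2s/m).\qquad∎$$

Since $s\le t+4$, the upper bound of Theorem II.2 follows.

## IV. Lower Bounds

### A. Overview

Our hard systems have two components whose performances add. They share a block of features $x\in\mathbb F_2^r$.

1) A known penalty rules out every $x$ except the $r$ *candidates* $e_1,\dots,e_r$.
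2) For each $x$, each component has a hidden best setting of the remaining features. These settings are $Ax$ and $Bx$, for unknown matrices $A$ and $B$.
3) For one hidden candidate, the two best settings are compatible.

We show that an optimizer must acquire information about many candidates, and then bound the rate at which it can do so. We use random inputs, so by averaging we may fix the algorithm's coins. We may also assume that it makes exactly $q$ measurements. Features that a construction does not use have no effect on performance.

### B. A Sparse Penalty

**Lemma IV.1.** *For every $r$ there is a $92r$-sparse function $\Pi:\mathbb F_2^r\to[0,10]$ with $\Pi(e_i)=0$ for all $i$, and $\Pi(x)\ge1$ for every other $x$.*

*Proof.* Assign each coordinate independently and uniformly to one of three classes. Let $T(x)=1$ if $x$ has odd weight in both of the first two classes, and $T(x)=0$ otherwise. Then $T(e_i)=0$, and $T$ uses at most three nonconstant characters. For $|x|=k\ge2$,

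$$\mathbb E\,T(x)=\frac{1-2\cdot3^{-k}+(-3)^{-k}}4\ge\frac29.$$

Let $\bar T$ be the average of $30r$ independent copies of $T$. For each such $x$, Hoeffding's inequality gives $\Pr[\bar T(x)<1/9]\le e^{-60r/81}<2^{-r}$. So some outcome has $\bar T(x)\ge1/9$ whenever $|x|\ge2$. Take $\Pi(x)=9\bar T(x)+\mathbf 1[\,|x|\text{ is even}\,]$, which has at most $90r+2$ nonzero coefficients. ∎

### C. Hiding a Compatible Candidate

Under the law $\mathbb P_0$, let $A,B\in\mathbb F_2^{w\times r}$ be independent and uniform. Fix a surjective linear map $H:\mathbb F_2^w\to\mathbb F_2^k$, and give candidate $i$ the *labels*

$$\alpha_i=HAe_i,\qquad\beta_i=HBe_i.$$

Let $\mathbb P_i$ be $\mathbb P_0$ conditioned on $\alpha_i=\beta_i$. Under $\mathbb P_i$, the other columns of $A$ and $B$ remain independent and uniform.

We help the algorithm by reporting the two components separately at every measurement. The first report depends only on $A$ and the measured configuration, and the second only on $B$ and that configuration. Any noise in the two reports is independent.

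Let $\tau$ be the transcript of all reports. Under $\mathbb P_0$, let $\delta_i(\tau)$ be the total variation distance between the law of $\alpha_i$ given $\tau$ and the uniform law. Define $\delta_i'(\tau)$ in the same way for $\beta_i$. The *leakage* of the algorithm is

$$L=\max\Big\{\mathbb E_0\sum_i\delta_i^2,\ \ \mathbb E_0\sum_i(\delta_i')^2\Big\}.$$

**Lemma IV.2.** *Let $r\ge12$. Suppose that under each $\mathbb P_i$, with probability at least $11/12$, every $\varepsilon$-optimal configuration has $x=e_i$. Then any algorithm that succeeds with probability at least $2/3$ under $\frac1r\sum_i\mathbb P_i$ has $L>r/25$.*

*Proof.* The measured configurations are determined by $\tau$. The likelihood of $\tau$ is therefore a function of $A$ times a function of $B$. Hence $A$ and $B$ are independent given $\tau$ under $\mathbb P_0$.

Let $p,p'$ be the densities of $\alpha_i,\beta_i$ given $\tau$, relative to the uniform law. For nonnegative numbers,

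$$pp'\ge\min(p,1)\min(p',1)\ge1-(1-p)_+-(1-p')_+.$$

By Bayes' rule, with $v$ uniform in $\mathbb F_2^k$,

$$\frac{d\mathbb P_i}{d\mathbb P_0}(\tau)=2^k\,\mathbb P_0[\alpha_i=\beta_i\mid\tau]=\mathbb E_v[p(v)p'(v)]\ge1-\delta_i-\delta_i'.$$

So the laws of $\tau$ under $\mathbb P_i$ and $\mathbb P_0$ are within $\mathbb E_0(\delta_i+\delta_i')$ in total variation. If $L\le r/25$, Cauchy–Schwarz bounds the average of these distances over $i$ by $2/5$.

Under $\mathbb P_0$, the probability that the output has $x=e_i$ averages at most $1/r$ over $i$. The success probability is thus at most $1/r+2/5+1/12<2/3$. ∎

### D. Exact Measurements

**Step 1: The hard system.** Let $H$ be the identity and let $N=2^w$. For $u\in\mathbb F_2^w$ and $x\in\mathbb F_2^r$, set

$$f(u,x)=\frac{\mathbf 1[u=Ax]+\mathbf 1[u=Bx]-\Pi(x)+4}{6}\in[-1,1].\tag{2}$$

The two reports are the two indicators, from which the algorithm can compute $f$. Since

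$$\mathbf 1[u=Ax]=\frac1N\sum_{z\in\mathbb F_2^w}\chi_z(u)\chi_{A^\top z}(x),$$

the function is $(2N+92r)$-sparse.

We have $f=1$ when $x=e_j$ and $u=Ae_j=Be_j$ for some $j$. Everywhere else $f\le5/6$. Under $\mathbb P_i$, some candidate $j\ne i$ has $Ae_j=Be_j$ with probability at most $r/N$. So Lemma IV.2 applies when $12\le r\le N/12$ and $\varepsilon<1/6$.

**Step 2: Counting transcripts.** Fix $B$. This does not change the law of $A$ given $\tau$. The algorithm is now a decision tree that asks questions of the form "is $Ax=u$?"

Call a measurement a *hit* if the answer is yes and $x$ is outside the span of the vectors $x$ of earlier hits. If $x$ is inside that span, linearity already determines the answer. A transcript is therefore determined by the times of its hits. In particular, at most $\binom q\nu$ transcripts have $\nu$ hits.

A transcript with $\nu$ hits fixes $A$ on a subspace $W$ of dimension $\nu$. The matrices with these values on $W$ form an affine space of probability $N^{-\nu}$. Let $\rho\in(0,1]$ be the fraction of this space that is consistent with the whole transcript. Then $\Pr[\tau]=\rho N^{-\nu}$, so

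$$\mathbb E\,\frac{2^\nu}{\rho}=\sum_\tau\Big(\frac2N\Big)^{\nu(\tau)}\le\sum_\nu\binom q\nu\Big(\frac2N\Big)^\nu\le e^{2q/N}.$$

By Jensen's inequality,

$$\mathbb E\big[\nu\ln2+\ln(1/\rho)\big]\le2q/N.\tag{3}$$

**Step 3: Bounding the leakage.** Fix a transcript, and choose a set $J$ of $r-\nu$ indices whose unit vectors span a complement of $W$. The columns $(Ae_i)_{i\in J}$ are free coordinates on the affine space of Step 2. Given $\tau$, they are uniform on a subset of density $\rho$, so their joint law has relative entropy $\ln(1/\rho)$ from uniform.

Relative entropy from a product law is at least the sum of the relative entropies of the marginals. Pinsker's inequality therefore gives $\sum_{i\in J}2\delta_i^2\le\ln(1/\rho)$. Each of the other $\nu$ indices has $\delta_i^2\le1$. Thus a hit is charged as one candidate, although it reveals $w$ bits. By (3),

$$\mathbb E_0\sum_i\delta_i^2\le\mathbb E\Big[\nu+\tfrac12\ln(1/\rho)\Big]\le\frac{3q}N.$$

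The same bound holds with $A$ and $B$ exchanged. Lemma IV.2 now yields $q>Nr/75$.

**Step 4: Parameters.** For $t\ge2^{21}$, take

$$w=\lfloor\log t\rfloor-12,\qquad r=\min\{n-w,\ \lfloor N/12\rfloor\}.$$

Then $r\ge12$, the function (2) uses at most $n$ features, and its sparsity is at most $10N\le t$. Moreover $Nr=\Omega(t\min\{t,n+1-\log t\})$.

For smaller $t$ the claimed bound is a constant, and at least one measurement is needed to optimize both $\chi_{e_1}$ and $-\chi_{e_1}$. This completes the proof of Theorem II.1. ∎

### E. Noisy Measurements

To gain another factor of $t$, we spread each hidden setting over $\Theta(t)$ features, each with a weak effect. The algorithm may learn a little about every one of them. We therefore define compatibility through an error-correcting code, for which weak information about the individual bits says little about the label.

**Step 1: The code.** Let $w=8\lfloor t/752\rfloor$, $r=w$ and $k=w/8$, and suppose first that $t$ exceeds a large constant. Choose $H\in\mathbb F_2^{k\times w}$ such that

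$$|H^\top z|\ge w/4\quad\text{for all }z\ne0.\tag{4}$$

A random matrix fails (4) with probability at most $2^{w/8}e^{-w/8}<1$, so such an $H$ exists. Condition (4) makes $H$ surjective, so its kernel $\mathcal C$ has dimension $7w/8$.

A Hamming ball of radius $w/100$ has at most $2^{0.081w}$ points. Hence a uniform vector lies within distance $w/100$ of $\mathcal C$ with probability at most $2^{-0.04w}$.

**Step 2: The hard system.** Write $\operatorname{agr}(u,a)=\frac12+\frac1{2w}\sum_l(-1)^{u_l+a_l}$ for the fraction of coordinates on which $u$ and $a$ agree. Put $\kappa=200\varepsilon$. For $u\in\mathbb F_2^w$, $c\in\mathcal C$ and $x\in\mathbb F_2^r$, set

$$f(u,c,x)=\kappa\big(\operatorname{agr}(u,Ax)+\operatorname{agr}(u+c,Bx)-\Pi(x)+4\big).$$

Here $c$ is specified by its coordinates in a basis of $\mathcal C$, so all configurations are valid. The function uses at most $3w\le n$ features and has sparsity at most $94w\le t$. Also $|f|\le6\kappa\le1$.

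The two reports are $\kappa$ times the two agreements, each with independent $N(0,\sigma^2/2)$ noise. Adding them and the known terms simulates a noisy measurement of $f$.

For fixed $x$, the largest possible sum of the two agreements is

$$2-\operatorname{dist}(Ax+Bx,\mathcal C)/w.$$

Under $\mathbb P_i$ this equals $2$ at $x=e_i$. Except with probability $w2^{-0.04w}\le1/12$, it is below $2-1/100$ at every other candidate. In that case every configuration with $x\ne e_i$ loses at least $\kappa/100=2\varepsilon$. So Lemma IV.2 applies.

**Step 3: Information about one row.** Let $A_l$ be row $l$ of $A$, and let $Z_l$ consist of $B$ and all other rows of $A$. Consider a reference experiment in which the $l$-th summand of $\operatorname{agr}(u,Ax)$ is deleted. Its transcript law depends only on $Z_l$.

At each measurement, the deletion shifts the mean of one report by $\kappa/(2w)$, which contributes relative entropy $\kappa^2/(4\sigma^2w^2)$. Mutual information is at most the expected relative entropy to any such reference law. The entries of $A_l$ are independent of each other and of $Z_l$, so the chain rule gives

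$$\sum_iI(A_{li};Z_l,\tau)\le I(A_l;\tau\mid Z_l)\le\frac{q\kappa^2}{4\sigma^2w^2}.\tag{5}$$

**Step 4: From bits to labels.** Fix $i$. Let $p$ be the density of the column $Ae_i$ given $\tau$, relative to the uniform law on $\mathbb F_2^w$. With $a$ uniform, define

$$D_l=\mathbb E_a\Big(\sqrt{p(a)}-\sqrt{p(a+e_l)}\Big)^2.$$

Write the two values on a pair $\{a,a+e_l\}$ as $\lambda(1\pm\theta)$. The squared difference of their square roots is $2\lambda(1-\sqrt{1-\theta^2})\le2\lambda\theta^2$. A bit with probabilities $(1\pm\theta)/2$ has relative entropy at least $\theta^2/2$ from a fair bit. Averaging over pairs and transcripts gives

$$\mathbb E_0D_l\le4\,I\big(A_{li};(A_{l'i})_{l'\ne l},\tau\big)\le4\,I(A_{li};Z_l,\tau).\tag{6}$$

The density $\bar p$ of the label $\alpha_i$ is the average of $p$ over each fiber of $H$. Put $G=\sqrt{\bar p}$. The triangle inequality in $L^2$ on each fiber gives

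$$\mathbb E_v\big(G(v)-G(v+He_l)\big)^2\le D_l.$$

Expand $G$ in characters of $\mathbb F_2^k$ and average over $l$. By (4),

$$\frac1w\sum_lD_l\ \ge\ \sum_z4\hat G(z)^2\,\frac{|H^\top z|}{w}\ \ge\ \operatorname{Var}G.\tag{7}$$

Finally, $\mathbb E\,G^2=1$, so

$$\delta_i=\tfrac12\,\mathbb E|G^2-1|\le\tfrac12\|G-1\|_2\|G+1\|_2=\sqrt{\operatorname{Var}G}.\tag{8}$$

**Step 5: Conclusion.** Combining (5)–(8),

$$\mathbb E_0\sum_i\delta_i^2\le\frac4w\sum_l\sum_iI(A_{li};Z_l,\tau)\le\frac{q\kappa^2}{\sigma^2w^2}.$$

The same bound holds for $B$. Lemma IV.2 gives $q>\sigma^2w^3/(25\kappa^2)=\Omega(\sigma^2t^3/\varepsilon^2)$.

For bounded $t$, an optimizer must distinguish $2\varepsilon\chi_{e_1}$ from $-2\varepsilon\chi_{e_1}$. Each measurement contributes relative entropy $8\varepsilon^2/\sigma^2$, so Pinsker's inequality gives $q=\Omega(\sigma^2/\varepsilon^2)$. This completes the proof of Theorem II.2. ∎

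## V. Discussion

### A. Comparative Analysis

Table I compares the two routes to a best configuration under the assumptions of the theorems. For $n\le t$, Theorem II.1 and Lemma III.2 show that optimizing with exact measurements costs as much as recovering all of $f$, up to a constant factor.

TABLE I. MEASUREMENT COST FOR $n\ge t$

| Method | Exact | Noisy |
|---|---|---|
| Learn $f$ everywhere, then maximize | $O(tn)$ | $O(\sigma^2t^2n/\varepsilon^2)$ |
| Algorithm 1 | $O(t^2)$ | $O(\sigma^2t^3/\varepsilon^2)$ |
| Any adaptive algorithm | $\Omega(t^2)$ | $\Omega(\sigma^2t^3/\varepsilon^2)$ |

The saving depends on the linear relations among the measured configurations. The independent samples used in [18] cannot provide it.

**Theorem V.1.** *Let $t\le n-7$ and $\varepsilon\le1/6$. An optimizer that receives only exact measurements at independent uniform configurations needs more than $\min\{n-7,\ e^{t/200}/100\}$ of them.*

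*Proof.* Suppose the number $m$ of samples is at most this bound. Let $f=\frac1t\sum_lc_l\chi_{z_l}$, with independent uniform signs $c_l$ and vectors $z_l$. Except with probability $2^{-7}$, the $z_l$ are linearly independent, and then $\max f=1$. Except with probability $2^{-7}$, the sample points $x_j$ are affinely independent.

Fix such sample points. The vectors $Y(x_j)=(c_l\chi_{z_l}(x_j))_l$ are independent and uniform. Given the observations, they remain independent, and each coordinate of $Y(x_j)$ has mean $f(x_j)$. Except with probability $2me^{-t/200}\le1/50$, every observation has absolute value at most $1/10$.

If the output $x$ is in the affine hull of the sample, then $Y(x)$ is a coordinatewise product of an odd number of the $Y(x_j)$. Otherwise $Y(x)$ is uniform. In both cases the conditional mean of $f(x)$ is at most $1/10$. Markov's inequality for $f(x)+1$ bounds the conditional probability of $f(x)\ge5/6$ by $3/5$. The success probability is therefore at most $3/5+2^{-6}+1/50<2/3$. ∎

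### B. Partially Defined Functions

If the valid configurations form a known affine subspace, the theorems apply with $n$ replaced by its dimension. This covers features that are fixed, or forced to be equal or opposite.

Implications, such as the debugging and logging example of [18], behave differently. Consider $\ell\ge3$ features where $x_{j+1}$ requires $x_j$. On the valid configurations, the 2-sparse function $x_j-x_{j+1}$ is the indicator of a single state.

With $d$ disjoint chains, products of these functions are $2^d$-sparse indicators of $(\ell-1)^d$ different configurations. Optimizing them is unstructured search and needs $\Omega((\ell-1)^d)$ valid measurements. So no bound in terms of $t$ alone holds for general feature models.

### C. Threats to Validity

The results are worst-case statements, and we report no experiments. Real systems may have further structure that makes them easier to optimize. Our final maximization and the least-squares fit use exhaustive search. The maximization problem is NP-hard in general, since it contains Max-Cut.

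Real systems are also only approximately sparse. Suppose $f$ is within $\eta$ of a $t$-sparse function at every configuration. In the proof of Lemma III.3 this adds at most $2\eta\sqrt m$ to $\|\Phi\|$, so the noisy algorithm returns an $(\varepsilon+10\sqrt t\,\eta)$-optimal configuration. Closeness in mean square, as used in [18], is not enough for optimization, because it allows a single unmeasured configuration to be much better than all others.

## VI. Related and Future Work

Kushilevitz and Mansour [10] learn sparse spectra from chosen measurements. Hashing methods for the sparse Walsh–Hadamard transform were developed by Scheibler et al. [14] and Amrollahi et al. [1], and Lemma III.2 follows their approach. Haviv and Regev [7] and Ye [17] study exact learning of Boolean-valued sparse functions from random examples. Van Doornmalen et al. [15] give tight bounds for learning low-degree and sparse polynomials in the supremum norm under noise. Lemma III.3 is a standard estimate of that kind. Lower bounds for these learning tasks do not transfer to optimization, as Algorithm 1 shows.

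Hazan et al. [8] tune hyperparameters by fitting sparse Fourier models. In the black-box framework of Droste et al. [5], Berny [4] uses [10] to obtain a polynomial upper bound for maximizing affine transforms of OneMax, which are Fourier sparse. In software engineering, Nair et al. [11] and Oh et al. [12] find good configurations without accurate models. To our knowledge, the optimal measurement cost of maximizing a general $t$-sparse function had not been determined.

Lemma III.1 is a finite-field analogue of the random embeddings of Wang et al. [16]. Gopalan et al. [6] use random subspaces to test sparsity at a cost independent of $n$. Hiding one compatible index follows the lower bounds for set disjointness [13], [3]. The row-by-row estimate (5) is in the style of Assouad [2], and (7) is the Poincaré inequality for quotients by codes used by Khot and Naor [9]. The new elements here are the two hard systems and their leakage bounds, which lose no logarithmic factors.

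Two cases remain open: the noisy cost when $t$ is much larger than $n$, and the transition between the two theorems when $\sigma$ is much smaller than $\varepsilon$.

## VII. Conclusion

For an unconstrained $t$-sparse system with at least $t$ features, the cost of choosing the best variant does not depend on the number of features. It is $\Theta(t^2)$ exact measurements, or $\Theta(\sigma^2t^3/\varepsilon^2)$ noisy ones for small $\varepsilon$. Learning the system on one random slice of dimension about $t$ attains both bounds, and no adaptive search improves on it by more than a constant factor in the worst case.

## References

[1] A. Amrollahi, A. Zandieh, M. Kapralov, and A. Krause. Efficiently learning Fourier sparse set functions. In *NeurIPS*, 2019.

[2] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Série I*, 296, 1983.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

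[4] A. Berny. Affine OneMax. In *GECCO Companion*, 2021.

[5] S. Droste, T. Jansen, and I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. *Theory Comput. Syst.*, 39(4), 2006.

[6] P. Gopalan, R. O'Donnell, R. A. Servedio, A. Shpilka, and K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM J. Comput.*, 40(4), 2011.

[7] I. Haviv and O. Regev. The list-decoding size of Fourier-sparse Boolean functions. arXiv:1504.01649, 2015.

[8] E. Hazan, A. Klivans, and Y. Yuan. Hyperparameter optimization: A spectral approach. In *ICLR*, 2018.

[9] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334(4), 2006.

[10] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 22(6), 1993.

[11] V. Nair, T. Menzies, N. Siegmund, and S. Apel. Using bad learners to find good configurations. In *ESEC/FSE*, 2017.

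[12] J. Oh, D. Batory, M. Myers, and N. Siegmund. Finding near-optimal configurations in product lines by random sampling. In *ESEC/FSE*, 2017.

[13] A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106(2), 1992.

[14] R. Scheibler, S. Haghighatshoar, and M. Vetterli. A fast Hadamard transform for signals with sublinear sparsity in the transform domain. *IEEE Trans. Inf. Theory*, 61(4), 2015.

[15] J. van Doornmalen, M. Molina, V. Verdugo, and J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

[16] Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *J. Artif. Intell. Res.*, 55, 2016.

[17] Z. Ye. Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions. arXiv:2610.17648, 2026.

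[18] Y. Zhang, J. Guo, E. Blais, and K. Czarnecki. Performance prediction of configurable software systems by Fourier learning. In *ASE*, 2015.
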